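\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,natbib}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\KC}{\mathbf{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\OI}{\mathfrak{I}}
\newcommand{\lem}{<^{\ast}}
\newcommand{\gem}{>^{\ast}}
\newcommand{\lea}{<^{+}}
\newtheorem{thm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\title{A Strong Algorithmic No-Cloning Theorem:\\
$k$ Copies of a Random State Inform at Most $k$ Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

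\begin{abstract}
One copy of a uniformly random $n$ qubit pure state carries about $n$ bits of algorithmic information about its own classical description. We show that this information cannot be duplicated, even in part. If any channel distributes $k$ copies among $k+1$ receivers, then the least informed receiver finds, on measurement, only $O(k)$ bits in expectation, independently of $n$. We also prove a version for individual strings. A procedure making $k$ quantum queries to a string of randomness deficiency $\delta$ cannot shorten its description by more than $k\log(1+\delta/k)+O(k)$ bits for each of $k+1$ receivers. Here complexity is relativized to the procedure and each receiver decodes with error below $1/(k+2)$. This bound is attained up to $O(k)$. Both results follow from a monogamous logarithmic Sobolev inequality on the Boolean cube. As a further consequence, we find the best possible value of a $k\mapsto k+1$ cloning game with $n$ bits encoded in $n$ qubits, against unrestricted adversaries, up to a factor $2^{O(k)}$.
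\end{abstract}

\section{Introduction}
An unknown quantum state cannot be copied \citep{WZ82}. This leaves open whether some of the information in it can be copied, since two outputs might both say a great deal about the input while having negligible fidelity with it.

\citet{Ep19} raised this question for algorithmic information. He defined a mutual information $\I$ between quantum states and proved that two pure states obtained from $\ket\psi\ket{0^n}$ by an elementary unitary share at most $\I(\ket\psi:\ket\psi)+O(1)$ bits, which is $O(1)$ for most $\ket\psi$. That theorem limits what the outputs know \emph{about each other}. Its conclusion would also hold for a perfect cloner. In this paper we bound what the outputs know \emph{about the input}, a quantity which a perfect cloner would duplicate.

The information that a register has about a classical description is the logarithm of the expectation of an observable. A channel that tosses a coin to decide who gets the state makes this expectation large for everyone. We therefore let each receiver $j$ measure its observable, and write $\ii_j$ for the logarithm of the outcome. A receiver holding an intact copy of a random $n$ qubit state finds $\ii_j\ge n-O(1)$ with high probability. The main results are the following, where $C$ is an absolute constant.
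\begin{enumerate}
\item Let $\ket\psi$ be a uniformly random $n$ qubit state, and let any channel distribute $\ket\psi^{\otimes k}$ among $k+1$ receivers. For all $r\ge0$,
\[\Pr\big[\min_j\ii_j>r\big]\le C^k\,2^{-r}(1+r/k)^k.\]
\item Let an elementary procedure make $k$ quantum queries to an $N$ bit string $y$ and give the state $\rho_{y,j}$ to receiver $j=1,\dots,k+1$. Relativize plain complexity $\KC$ to the procedure, and allow decoding error below $1/(k+2)$. For every $y$, with $\delta=\max\{0,N-\KC(y)\}$,
\[\min_j\big(\KC(y)-\KC(y/\rho_{y,j})\big)\le k\log(1+\delta/k)+O(k).\]
\end{enumerate}
These are Theorems \ref{thm:main} and \ref{thm:individual}. Neither bound depends on a dimension. For example, one query to an incompressible string of length $2^n$ produces a state that shortens its description by $n-O(1)$ bits. If a simple channel divides this state between two receivers, one of them saves only $O(1)$ bits.

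The proof has three steps. The first, and the main one, is an inequality which says roughly that each well informed receiver uses up a full unit of the Fourier degree of the state (Theorem \ref{thm:monogamy}). In the second step, duality turns this into a structure theorem: a state of degree $k$ is a sum of $k+1$ branches, and receiver $j$ is nearly ignorant in branch $j$ (Theorem \ref{thm:split}). This bounds the probability that $k+1$ receivers all recognize the input (Theorem \ref{thm:accept}). The third step applies the bound to Epstein's information. For this we show that every state has bounded deficiency of randomness with respect to the universal semi-density matrix (Theorem \ref{thm:neutral}), which answers a question in \citep{Ep19}.

\section{Related Work}
Quantum versions of Kolmogorov complexity were introduced in \citep{Vi01,BvDL01,Ga01}. Each of these papers treats cloning through the complexity of many exact copies. Optimal cloning fidelities were found in \citep{We98}. The definitions of deficiency and information that we use are from \citep{Ep19}, which follows the classical theory of \citep{Le84}. The self information of measurement outcomes is studied in \citep{Ep21}. Individual states that uniform circuits cannot clone appear in \citep{BKL23}. The number of oracles that one party can identify with $k$ queries is bounded in \citep{FGGS99}.

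The closest quantitative results concern uncloneable encryption \citep{BL20}. Unconditional security for one copy and two receivers was proven in \citep{BBC26,ARS26}. The first of these uses decoupling and a decomposition of the shared state. For $n$ bits encoded in $n$ qubits, \citet{MST21} showed that measuring the one copy wins with probability $\Omega(n2^{-n})$. For $k$ identical pure copies and $k+1$ receivers, \citet{PRV24} proved the bound $2^{O(k\log k)}2^{-n}$ when each receiver sees the key only through a single oracle query. Multi-copy security has also been studied for classical outputs \citep{BCR25} and for efficient adversaries \citep{CGKNY25}. Our receivers hold quantum registers and may use the whole description of the state in any way.

When all registers are one dimensional, Theorem \ref{thm:monogamy} is a form of the logarithmic Sobolev inequality of \citep{Gr75}, and Theorem \ref{thm:accept} is a familiar consequence of hypercontractivity \citep{OD14}. Matrix valued inequalities for a single register can be found in \citep{BRW08,GJL18}. For $k=1$, Theorem \ref{thm:split} is closely related to the row and column decomposition of \citep{LP91}. Lemma \ref{lmm:cross} was suggested by the operator form of weak monotonicity in \citep{LKH23}.

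\section{Conventions and Kolmogorov Complexity Tools}
We write $\Sigma^N$ for the strings of $N$ bits and $y[a]$ for bit $a$ of $y$. The logarithm $\log$ is binary and $\ln$ is natural. Throughout, $k\ge1$, and $C$ is an absolute constant that may grow from line to line. The symbols $\lea$ and $\lem$ mean inequality up to an additive and a multiplicative absolute constant.

Plain complexity is $\KC$, the universal lower semicomputable semimeasure is $\m$, and $\m^\alpha$ is its version with oracle $\alpha$; see \citep{LV08}. All algorithmic notions are relativized to the numerical parameters, namely $n$, $N$, $k$, the number of receivers and their sizes. The constants do not depend on these parameters.

For $J\subseteq\{1,\dots,N\}$ let $\chi_J(y)=\prod_{a\in J}(-1)^{y[a]}$. A vector or matrix valued function on $\Sigma^N$ has an expansion $f=\sum_J\hat f(J)\chi_J$. Its \emph{degree} is the largest $|J|$ with $\hat f(J)\neq0$. The operator $\Pi$ deletes the terms with $|J|>k$. Unless stated otherwise, $\E$ is the average over uniform $y$. For vector valued $f$ we put
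\[\|f\|^2=\E\|f(y)\|^2,\qquad \Inf(f)=\sum_J|J|\,\|\hat f(J)\|^2.\]
If $f$ has degree at most $k$, then $\Inf(f)\le k\|f\|^2$.

\section{Quantum States}
The space of $n$ qubits is $\Q_n$, and $\Lambda$ is the uniform distribution on its unit sphere. Receivers $1,\dots,m$ have finite dimensional spaces $\HH_1,\dots,\HH_m$. Together with a finite dimensional environment they form $\HH=\HH_0\otimes\HH_1\otimes\dots\otimes\HH_m$. A matrix on $\HH_j$ acts as the identity on the other factors. An \emph{effect} is a matrix $0\le P\le I$, regarded as the accepting outcome of a measurement.

For $v\in\HH$, let $[v]_j$ be $v$ arranged as a matrix, with rows indexed by a basis of $\HH_j$ and columns by a basis of the other factors. The reduced state of receiver $j$ is then $[v]_j[v]_j^*$.

A family $(\rho_y)_{y\in\Sigma^N}$ of joint states of the receivers has \emph{degree $k$} if $\rho_y=\Tr_{\HH_0}\ket{f(y)}\bra{f(y)}$ for some $f$ of degree at most $k$. Its reduced states are $\rho_{y,j}$. The output of any procedure making $k$ quantum queries to $y$ has degree $k$ \citep{BBCMW01}. So does the output of any channel applied to $k$ copies of the \emph{phase state}
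\[\ket{\psi_y}=2^{-n/2}\sum_{a\in\Sigma^n}(-1)^{y[a]}\ket a,\qquad N=2^n.\]
For $x\in\Sigma^n$, the Hadamard codeword $\tilde x$ is given by $\tilde x[a]=a\cdot x\bmod2$.

A matrix is \emph{elementary} if the real and imaginary parts of its entries are rational. A program $q$ \emph{lower computes} $\nu_q$ if it lists an increasing sequence of elementary positive semidefinite matrices with limit $\nu_q$. The universal semi-density matrix $\bmu$ of \citep{Ga01} is lower computable, has trace at most $1$, and satisfies $\m(q)\nu_q\lem\bmu$ whenever $\Tr\nu_q\le1$.

We use four known facts. The Schatten norms are denoted by $\|\cdot\|_p$.
\begin{enumerate}
\item[(F1)] The square root is operator monotone and operator concave. The matrix geometric mean is monotone in both arguments, so $t\mapsto\sqrt{t(s+t)}$ is operator monotone for $s\ge0$ \citep{Bh07}.
\item[(F2)] For $\rho,\sigma\ge0$, $\|\sigma^{1/2}\rho^{1/2}\|_1=\inf_{M>0}\frac12(\Tr\rho M^{-1}+\Tr\sigma M)$ \citep[Section 3.2]{Wa18}.
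\item[(F3)] For $A,B\ge0$ and $u\ge1$, $\Tr(BAB)^u\le\Tr B^uA^uB^u$ \citep{Ar90}.
\item[(F4)] For even $p\ge2$ and matrices $A_a$ \citep{Lu86,Bu05},
\[\Big(\E\Big\|\sum_a(-1)^{y[a]}A_a\Big\|_p^p\Big)^{1/p}\le\sqrt p\,\max\Big\{\Big\|\sum_aA_aA_a^*\Big\|_{p/2},\Big\|\sum_aA_a^*A_a\Big\|_{p/2}\Big\}^{1/2}.\]
\end{enumerate}

\section{Monogamy Theorem}
Fix $R\ge1$ and put
\[\varphi(t)=\ln\frac t{R+t}=-\int_0^R\frac{ds}{s+t},\qquad\kappa=\ln(1+R)+2.\]
The function $\varphi$ is an operator monotone logarithm that levels off near $t=R$. Its total increase over $[1,\infty)$ is $\kappa-2$. We use it to score how well a receiver recognizes $y$, and prove that the \emph{sum} of the scores is at most $\kappa\Inf(f)$. It is essential that this coefficient almost equals the largest score of one receiver. A loss of a constant factor would not separate $k$ receivers from $k+1$.

Call a pair of matrices $(S,T)$ \emph{admissible} if $S,T\ge I$ and $S\le4T$. For such a pair, let $D_s=(s+T)^{-1}-(s+S)^{-1}$ and $w_s(t)=\sqrt{t(s+t)}$, and define
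\begin{gather*}
Z=\varphi(T)-\varphi(S)=-\int_0^RD_s\,ds,\\
B=\int_0^RD_s(s+T)D_s\,ds,\qquad W=\int_0^RD_s\,w_s(T)\,D_s\,ds,\\
U(z)=e^{z\varphi(T)}e^{-z\varphi(S)},\qquad V(z)=e^{z\varphi(S)}e^{-z\varphi(T)}.
\end{gather*}
The matrix $B$ measures the gain from the concavity of $\varphi$. The first lemma shows that a part $W/2$ of this gain is left over after a receiver has paid for its own fluctuation $Z^2$.

\begin{lmm}\label{lmm:one}
For an admissible pair, $Z^2\le\kappa(B-W/2)$. Furthermore, for every vector $\xi$ and every $z$ with $\re z=3/8$,
\[\|U'(z)\xi\|,\ \|V'(z)\xi\|\le Ce^{\pi|\im z|}\braket{\xi|W|\xi}^{1/2}.\]
\end{lmm}
\begin{proof}
Let $\{e\}$ be an orthonormal eigenbasis of $T$. Fix $e$, with eigenvalue $t\ge1$, and put $g(s)=\braket{e|D_s|\xi}$. Since $(1-x/2)^{-1}\le1+x$ on $[0,1]$,
\[\int_0^R\frac{ds}{s+t-w_s(t)/2}\le\int_0^R\Big(\frac1{s+t}+\frac{\sqrt t}{(s+t)^{3/2}}\Big)ds\le\kappa.\]
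By Cauchy--Schwarz, $|\int_0^Rg|^2\le\kappa\int_0^R(s+t-w_s(t)/2)|g(s)|^2ds$. Summing over $e$ proves the first claim.

For $0<\re z<1$ and $t>0$ we have
\[e^{-z\varphi(t)}=1+\frac{\sin\pi z}\pi\int_0^R\Big(\frac{R-s}s\Big)^z\frac{ds}{s+t}.\]
Indeed, with $x=(R-s)/s$ and $\lambda=(R+t)/t$, the integral becomes $\int_0^\infty x^{z-1}\big(\frac\lambda{\lambda+x}-\frac1{1+x}\big)dx=\pi(\lambda^z-1)/\sin\pi z$. Therefore
\[U(z)-I=-\frac{\sin\pi z}\pi\int_0^R\Big(\frac{R-s}s\Big)^ze^{z\varphi(T)}D_s\,ds.\]
Let $\theta=\re z\in[5/16,7/16]$. In the $e$ component of this integral applied to $\xi$, the coefficient of $g(s)$ has modulus at most $(t/s)^\theta$. Also
\[\int_0^\infty\frac{(t/s)^{2\theta}}{w_s(t)}\,ds=\int_0^\infty\frac{x^{-2\theta}}{\sqrt{1+x}}\,dx\le C.\]
Cauchy--Schwarz and summation over $e$ give $\|(U(z)-I)\xi\|\le Ce^{\pi|\im z|}\braket{\xi|W|\xi}^{1/2}$. The same argument in an eigenbasis of $S$ bounds $(V(z)-I)\xi$, with $w_s(S)$ in place of $w_s(T)$. By (F1), $w_s(S)\le w_s(4T)\le4w_s(T)$. Cauchy's estimate on circles of radius $1/16$ now bounds both derivatives.
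\end{proof}

The leftover parts pay for the interaction between receivers. The tensor product structure enters through the next lemma.

\begin{lmm}\label{lmm:cross}
There is an absolute constant $c_0$ with the following property. If $\kappa\ge c_0m$ and $(S_j,T_j)$ is an admissible pair on $\HH_j$ for $j=1,\dots,m$, then $\big(\sum_jZ_j\big)^2\le\kappa\sum_jB_j$.
\end{lmm}
\begin{proof}
For any admissible pair,
\[U'(z)=e^{z\varphi(T)}Ze^{-z\varphi(S)},\qquad V'(z)=-e^{z\varphi(S)}Ze^{-z\varphi(T)},\]
so $U'(z)^*=-V'(-\bar z)$. Fix $\xi\in\HH$ and $i\ne j$, and let $F(z)=\braket{\xi|U_i'(z)V_j'(-z)|\xi}$. This function is entire and is bounded on the strip $|\re z|\le3/8$. Its value at $0$ is $-\braket{\xi|Z_iZ_j|\xi}$. Matrices of different receivers commute, so $F$ has two expressions:
\[F(z)=-\big\langle U_j'(\bar z)\xi,\,U_i'(z)\xi\big\rangle=-\big\langle V_i'(-\bar z)\xi,\,V_j'(-z)\xi\big\rangle.\]
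Apply Lemma \ref{lmm:one} to the first on the line $\re z=3/8$, and to the second on the line $\re z=-3/8$. On both lines,
\[|F(z)|\le Ce^{2\pi|\im z|}\braket{\xi|W_i|\xi}^{1/2}\braket{\xi|W_j|\xi}^{1/2}.\]
The maximum principle for $e^{z^2}F(z)$ on the strip gives $|\braket{\xi|Z_iZ_j|\xi}|\le C\braket{\xi|W_i+W_j|\xi}$. Summing over $i\neq j$ and using Lemma \ref{lmm:one} for the diagonal terms,
\[\Big(\sum_jZ_j\Big)^2\le\kappa\sum_jB_j-\Big(\frac\kappa2-2Cm\Big)\sum_jW_j.\]
Take $c_0=4C$.
\end{proof}

\begin{thm}[Monogamous Logarithmic Sobolev Inequality]\label{thm:monogamy}
Let $\kappa\ge c_0m$. For $j=1,\dots,m$ and $y\in\Sigma^N$, let $T_j(y)\ge I$ be a matrix on $\HH_j$. For every $f:\Sigma^N\to\HH$,
\[\sum_{j=1}^m\E\,\bra{f(y)}\Big(\varphi\big(T_j(y)^{1/2}\big)-\varphi\big((\E T_j)^{1/2}\big)\Big)\ket{f(y)}\le\kappa\Inf(f).\]
\end{thm}
\begin{proof}
First let $N=1$. Write the two values of $T_j$ as $T_{j,\pm}$ and those of $f$ as $u\pm v$, so that $\Inf(f)=\|v\|^2$. Put
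\[S_j=(\E T_j)^{1/2},\qquad S_{j,\pm}=S_j\pm\tfrac12\big(T_{j,+}^{1/2}-T_{j,-}^{1/2}\big).\]
Operator concavity of the square root gives $S_{j,\pm}\ge T_{j,\pm}^{1/2}\ge I$. Operator monotonicity gives $T_{j,\pm}^{1/2}\le\sqrt2S_j$, and hence $S_{j,\pm}\ge(1-1/\sqrt2)S_j\ge S_j/4$. So both pairs $(S_j,S_{j,\pm})$ are admissible. Let $Z_{j,\pm}$ and $B_{j,\pm}$ be their matrices, and let $Z_\pm=\sum_jZ_{j,\pm}$.

Write $G_\pm=(s+S_{j,\pm})^{-1}$ and $G=(s+S_j)^{-1}$. Since $S_j$ is the mean of $S_{j,\pm}$,
\[\E\,(G_\pm-G)(s+S_{j,\pm})(G_\pm-G)=\E\,G_\pm-G.\]
Integrating over $s$ gives $\E B_{j,\pm}=-\E Z_{j,\pm}$. Thus $\Delta=-\E Z_\pm$ is positive semidefinite, and $\E Z_\pm^2\le\kappa\Delta$ by Lemma \ref{lmm:cross}. For $Y=(Z_+-Z_-)/2$ we get $\|Yu\|^2\le\E\|Z_\pm u\|^2\le\kappa\braket{u|\Delta|u}$. Because $\varphi$ is operator monotone, the left side of the theorem is at most
\begin{align*}
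\E\braket{u\pm v|Z_\pm|u\pm v}&=-\braket{u|\Delta|u}-\braket{v|\Delta|v}+2\re\langle Yu,v\rangle\\
&\le-\braket{u|\Delta|u}+\|Yu\|^2/\kappa+\kappa\|v\|^2\le\kappa\|v\|^2.
\end{align*}

For general $N$, let $T_j^a$ be the conditional expectation of $T_j$ given the first $a$ bits, and let $\Psi^a=\sum_j\varphi((T_j^a)^{1/2})$. Fix all bits other than $a$, apply the case $N=1$, and average. This gives $\E\braket{f|\Psi^a-\Psi^{a-1}|f}\le\kappa\sum_{J\ni a}\|\hat f(J)\|^2$. Summing over $a$ proves the theorem.
\end{proof}

It follows that some receiver's state has substantial fidelity with a state that does not depend on $y$.

\begin{cor}\label{cor:fidelity}
Let $m=k+1$, and let $h:\Sigma^N\to\HH$ have degree at most $k$ and $\|h\|=1$. There are a receiver $j$ and a density matrix $\sigma$ on $\HH_j$ with $\E\|\sigma^{1/2}[h(y)]_j\|_1\ge C^{-k}$.
\end{cor}
\begin{proof}
Choose $R$ so that $\kappa=\max\{c_0,5\}(k+1)$. Then $2R\le C^k$. Let $\rho_j(y)=[h(y)]_j[h(y)]_j^*$ and $\sigma_j=\E\rho_j$. Suppose that $\E\|\sigma_j^{1/2}[h]_j\|_1=\E\|\sigma_j^{1/2}\rho_j^{1/2}\|_1<1/(2R)$ for all $j$. By (F2) there are $M_j(y)>0$ such that $\E\Tr\rho_jM_j^{-1}$ and $\E\Tr\sigma_jM_j$ are both at most $1/R$. For $T_j=I+RM_j$,
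\[\E\Tr\rho_jT_j^{-1}\le R^{-2},\qquad\Tr\sigma_j\E T_j\le2.\]
The function $\varphi(\sqrt t)=-\ln(1+R/\sqrt t)$ is increasing, concave, and at least $-R/\sqrt t$. Since $\E\Tr\rho_j=1$, Jensen's inequality gives
\begin{align*}
\E\Tr\rho_j\varphi(T_j^{1/2})&\ge-R\,(\E\Tr\rho_jT_j^{-1})^{1/2}\ge-1,\\
\Tr\sigma_j\varphi((\E T_j)^{1/2})&\le\varphi(\sqrt2)\le3-\kappa.
\end{align*}
Theorem \ref{thm:monogamy} then gives $(k+1)(\kappa-4)\le k\kappa$. So $\kappa\le4(k+1)$, a contradiction.
\end{proof}

\section{Simultaneous Measurements}
\subsection{Splitting}
If $[F(y)]_j=\sigma^{1/2}X(y)$ with $\|X(y)\|_\infty\le K$, then the reduced state of receiver $j$ is at most $K^2\sigma$ for every $y$. In this sense the receiver learns at most $2\log K$ bits from $F$.

\begin{thm}[Splitting]\label{thm:split}
Let $m=k+1$, and let $f:\Sigma^N\to\HH$ have degree at most $k$ and $\|f\|\le1$. Then $f=\sum_{j=1}^{k+1}\Pi F_j$, where $[F_j(y)]_j=\sigma_j^{1/2}X_j(y)$ for a density matrix $\sigma_j$ on $\HH_j$ and matrices with $\|X_j(y)\|_\infty\le C^k$.
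\end{thm}
\begin{proof}
Let $\mathcal K_j$ be the set of $F:\Sigma^N\to\HH$ for which some density matrix $\sigma$ satisfies $[F(y)]_j[F(y)]_j^*\le\sigma$ for all $y$. Equivalently, $[F(y)]_j=\sigma^{1/2}X(y)$ with $\|X(y)\|_\infty\le1$. This set is compact. It is convex because $A\mapsto AA^*$ is convex in the semidefinite order. Let $\mathcal K$ be the convex hull of $\bigcup_j\Pi\mathcal K_j$, which is compact.

Let $h$ have degree at most $k$ and norm $1$. Take $j$ and $\sigma$ from Corollary \ref{cor:fidelity}, and let $X(y)$ be the partial isometry in the polar decomposition of $\sigma^{1/2}[h(y)]_j$. The corresponding $F\in\mathcal K_j$ satisfies
\[\E\langle\Pi F,h\rangle=\E\langle F,h\rangle=\E\Tr X^*\sigma^{1/2}[h]_j=\E\|\sigma^{1/2}[h]_j\|_1\ge C^{-k}.\]
Hence no hyperplane in the space of functions of degree at most $k$ strictly separates $C^{-k}f$ from $\mathcal K$. So $C^{-k}f\in\mathcal K$, which gives the decomposition.
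\end{proof}

The projection $\Pi$ does not preserve pointwise bounds, but it preserves moments. The next lemma is standard, and the random partition in its proof goes back to \citep{Bo80}. For matrix valued $X$, let $\|X\|_{(p)}=(\E\|X(y)\|_p^p)^{1/p}$.

\begin{lmm}\label{lmm:proj}
For even $p\ge2$, $\|\Pi X\|_{(p)}\le2(e\sqrt p)^k\|X\|_{(p)}$.
\end{lmm}
\begin{proof}
Let $A_a=\hat X(\{a\})$. Parseval's identity gives $\sum_aA_aA_a^*\le\E XX^*$, and $\|\E XX^*\|_{p/2}\le\|X\|_{(p)}^2$. The same holds for $X^*X$. By (F4), the projection onto degree exactly $1$ has norm at most $\sqrt p$. Fixing the bits outside a block of coordinates, we get the same bound for the projection that keeps the sets $J$ meeting this block exactly once.

Assign each coordinate independently and uniformly to one of $l$ blocks. The product of the $l$ block projections has norm at most $p^{l/2}$. Its expectation is $l!/l^l$ times the projection onto degree exactly $l$. That projection therefore has norm at most $(e\sqrt p)^l$. Sum over $0\le l\le k$.
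\end{proof}

\subsection{Acceptance Probabilities}
For $0<\varepsilon\le1$, put
\[\beta_k(\varepsilon)=\varepsilon\Big(1+\frac{\ln(1/\varepsilon)}k\Big)^k.\]
Receiver $j$ will measure an effect $P_j$ that depends on the input. If $\|\E P_j\|_\infty$ is small, then a state prepared without knowledge of the input is unlikely to be accepted. Given effects $P_1,\dots,P_m$ on $\HH_1,\dots,\HH_m$, let $P_{>k}$ be the effect on $\HH$ for the event that more than $k$ receivers accept.

\begin{thm}\label{thm:accept}
Let $\omega$ be a random variable with finitely many values, and let $P_j(\omega)$ be effects on $\HH_j$ with $\sum_{j=1}^m\|\E_\omega P_j\|_\infty\le\varepsilon\le1$. Let $y=y(\omega)\in\Sigma^N$ be such that every set of at most $6k+2\ln(1/\varepsilon)$ of its bits is uniformly distributed. For every $f:\Sigma^N\to\HH$ of degree at most $k$,
\[\E_\omega\braket{f(y)|P_{>k}(\omega)|f(y)}\le C^k\beta_k(\varepsilon)\|f\|^2.\]
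\end{thm}
\begin{proof}
Assume $\|f\|=1$. First let $m=k+1$, so that $P_{>k}=P_1\cdots P_{k+1}\le P_j$ for each $j$. Let $L=\ln(1/\varepsilon)$. Choose an even $p$ with $4+2L/k\le p\le6+2L/k$, and define $b$ by $1/b+1/p=1/2$.

Decompose $f$ by Theorem \ref{thm:split} and put $Y_j=\Pi(\sigma_j^{1/p}X_j)$, so that $[\Pi F_j]_j=\sigma_j^{1/b}Y_j$. Lemma \ref{lmm:proj} gives $\|Y_j\|_{(p)}\le(C\sqrt p)^k$. The function $\|Y_j(y)\|_p^p=\Tr(Y_jY_j^*)^{p/2}$ has degree at most $pk\le6k+2L$. Its mean under $y(\omega)$ therefore equals its uniform mean. By (F3),
\[\|P_j^{1/2}\sigma_j^{1/b}\|_b^b=\Tr\big(\sigma_j^{1/b}P_j\sigma_j^{1/b}\big)^{b/2}\le\Tr\sigma_jP_j^{b/2}\le\Tr\sigma_jP_j,\]
and the mean of the right side is at most $\varepsilon$. H\"older's inequality, for matrices and then for $\omega$, gives
\[\big(\E_\omega\|P_{>k}^{1/2}\,\Pi F_j\|^2\big)^{1/2}\le\big(\E_\omega\|P_j^{1/2}\sigma_j^{1/b}Y_j\|_2^2\big)^{1/2}\le\varepsilon^{1/b}(C\sqrt p)^k.\]
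Sum over $j$ and square. The result is at most $C^kp^k\varepsilon^{1-2/p}$. This is at most $C^k\beta_k(\varepsilon)$, because $\varepsilon^{-2/p}\le e^k$ and $p\le6(1+L/k)$.

For general $m$, assign the receivers independently and uniformly to $k+1$ groups. A group accepts if one of its members does. Its effect is at most the sum of their effects, and so has mean at most $\varepsilon I$. This is all that was used above, so the bound holds for the event that all groups accept. If more than $k$ receivers accept, that event has probability at least $(k+1)!/(k+1)^{k+1}\ge e^{-k-1}$ over the assignment.
\end{proof}

\begin{thm}\label{thm:haar}
Let $\Phi$ be a channel from $\Q_n^{\otimes k}$ to $m$ receivers. Let $P_j(\psi)$ be effects on $\HH_j$, measurable in $\psi$, with $\sum_j\|\int P_j\,d\Lambda\|_\infty\le\varepsilon\le1$. Then
\[\int\Tr P_{>k}(\psi)\,\Phi\big((\ket\psi\bra\psi)^{\otimes k}\big)\,d\Lambda\le C^k\beta_k(\varepsilon).\]
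\end{thm}
\begin{proof}
The case $\varepsilon=1$ is trivial. By approximation in $L^1(\Lambda)$ and continuity of $\beta_k$, we may assume that the $P_j$ are continuous and that their sum of norms is strictly less than $\varepsilon$. Let $A$ be an isometry into $\HH$ that implements $\Phi$.

For odd $M$, let $z(y)\in\Q_n$ be a vector whose $2^{n+1}$ real coordinates are independent sums of $M$ signs $(-1)^{y[a]}$, each divided by $\sqrt M$. Apply Theorem \ref{thm:accept} to $f(y)=Az(y)^{\otimes k}$ and the effects $P_j(z/\|z\|)$. As $M\to\infty$, the vector $z$ converges in distribution to a standard Gaussian vector $g$, and each of its moments stays bounded. So the hypothesis holds for large $M$, and both sides of the conclusion converge. The direction $g/\|g\|$ has distribution $\Lambda$ and is independent of $\|g\|$. Dividing by $\E\|g\|^{2k}$ proves the theorem.
\end{proof}

The bound is optimal up to the value of $C$ in the following range. Up to a factor $2^{O(k)}$, no channel serves $k+1$ receivers better than a measurement whose outcome is announced to everyone.

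\begin{prp}
Let $d=2^n$, $k\le d$ and $0\le\ln(1/\varepsilon)\le d-1$. Measure the $k$ copies in the standard basis and send the outcomes to every receiver. There are effects with $\int P_j\,d\Lambda\le\varepsilon I$ for which all receivers accept with probability at least $7^{-k}\beta_k(\varepsilon)$.
\end{prp}
\begin{proof}
Let $L=\ln(1/\varepsilon)$ and define $\tau\le1/k$ by $(1-k\tau)^{d-1}=\varepsilon$. Then $\tau\ge L/(2kd)$. Accept outcomes $a_1,\dots,a_k$ if they are distinct and $|\braket{a_l|\psi}|^2\ge\tau$ for all $l$. The squared moduli of the amplitudes are uniform on a simplex, so each tuple of distinct outcomes is accepted for a set of $\psi$ of measure $\varepsilon$. The acceptance probability is at least
\[d(d-1)\cdots(d-k+1)\,\tau^k\varepsilon\ge(d\tau/e)^k\varepsilon\ge(L/2ek)^k\varepsilon.\]
Alternatively, accepting exactly when $\psi$ lies in a fixed set of measure $\varepsilon$ gives probability $\varepsilon$. The larger of the two bounds is at least $7^{-k}\beta_k(\varepsilon)$.
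\end{proof}

\subsection{Cloning Games}
In a $k\mapsto k+1$ cloning game \citep{PRV24}, a random key selects an orthonormal basis of $\Q_n$ indexed by $\Sigma^n$. A channel distributes $k$ copies of the basis state with a uniformly random index $x$ among $k+1$ receivers. They are then told the key, and win if they all output $x$ without communicating. The \emph{value} is the supremum of the winning probability over all channels and measurements.

\begin{cor}
Let $n\ge2$. There is a game with keys of $O(n(n+k))$ bits and value at most $2^{-n}(C(1+n/k))^k$. Every game has value at least $2^{-n}((1+n/k)/12)^k$.
\end{cor}
\begin{proof}
Let the key be a $(6k+2n)$-wise independent string $h\in\Sigma^{2^n}$, obtained by taking one bit of each value of a random polynomial of degree less than $6k+2n$ over $\mathrm{GF}(2^n)$. Encode $x$ as $\ket{\psi_{h\oplus\tilde x}}$. For fixed $h$ these states are orthonormal. Let $\omega=(h,x)$ and $y=h\oplus\tilde x$, and let $P_j(\omega)$ be the effect with which receiver $j$ outputs $x$ on key $h$. Then $\E_\omega P_j=2^{-n}I$. Apply Theorem \ref{thm:accept} with $\varepsilon=(k+1)2^{-n}$. If this exceeds $1$, the bound is trivial.

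For the lower bound, let $d=2^n$. Measure each copy with the POVM $d\ket\phi\bra\phi\,d\Lambda(\phi)$ and announce the outcomes, to arbitrary precision. Define $\tau$ by $(1-\tau)^{k(d-2)}=1/d$. Then $(1-\tau)^k\ge1/2$ and $(d-1)\tau\ge n/(3k)$. Call an index a candidate if its basis state has squared overlap at least $\tau$ with all $k$ outcomes.

The squared overlaps of one outcome have a Dirichlet distribution, with parameter $2$ at $x$ and $1$ elsewhere. So $x$ is a candidate with probability
\[\big((1-\tau)^{d-1}(1+(d-1)\tau)\big)^k\ge\frac1{2d}\Big(1+\frac n{3k}\Big)^k.\]
Given this, each other index is a candidate with probability at most $(1-\tau)^{k(d-2)}=1/d$. The receivers use shared randomness to choose the same uniformly random candidate. By Jensen's inequality, it is $x$ with conditional probability at least $1/2$.
\end{proof}

For fixed $k$, the best possible value is thus $\Theta(n^k2^{-n})$. It remains exponentially small when $k$ is a sufficiently small constant multiple of $n$.

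\section{Deficiency of Randomness and Information}
From now on each receiver holds a register of qubits. We recall the definitions of \citep{Ep19}. A \emph{$\bmu$-test} is a lower computable $\nu$ with $\Tr\nu\bmu\le1$. Let $\mathfrak T=\sum_q\m(q)\nu_q$, summed over the programs that lower compute $\bmu$-tests. The deficiency of randomness of $\rho$ with respect to $\bmu$ is $\mathbf d(\rho|\bmu)=\log\Tr\mathfrak T\rho$. Let $\mathfrak C$ be the analogous sum over the $\bmu\otimes\bmu$-tests of the form $A\otimes B$. The mutual information is $\I(\sigma:\rho)=\log\Tr\mathfrak C(\sigma\otimes\rho)$. We allow the two registers to have different sizes.

\subsection{Typicality}
Every string is typical of $\m$ \citep{Le84}. The quantum analogue was left open in \citep{Ep19}.

\begin{thm}\label{thm:neutral}
$\mathfrak T\lem I$. Thus $\mathbf d(\rho|\bmu)=O(1)$ for every density matrix $\rho$.
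\end{thm}
\begin{proof}
Let $\nu_{q,t}$ be the last matrix listed by $q$ within $t$ steps, starting from $0$ and ignoring outputs that break monotonicity. Let $\m_t$ be finitely supported rational approximations increasing to $\m$. Given an integer $c\geq1$, we lower compute a matrix $\eta$, starting from $0$.

At stage $t$, choose a rational $\gamma>0$ with $\gamma\Tr\nu_{q,t}\le1$ on the support of $\m_t$. Call $q$ \emph{live} if $\Tr\nu_{q,t}\eta\le1$, and let $L=\sum_{q\text{ live}}\m_t(q)\nu_{q,t}$. While $L\not\le2^{c+1}I$, find an elementary rank one projection $P$ with $\Tr LP>2^{c+1}$, add $\gamma P$ to $\eta$, and recompute $L$.

The quantity $\sum_q\m_t(q)\min\{2,\Tr\nu_{q,t}\eta\}$ never decreases and is at most $2$. Each addition raises it by at least $2^{c+1}\gamma$. So every stage ends, and $\Tr\eta\le2^{-c}$ throughout. By universality, $c^{-2}2^c\eta\lem\bmu$. For a large absolute constant $c$ this gives $\eta\le\bmu$, and then every program for a $\bmu$-test is always live. At the end of each stage, the sum of $\m_t(q)\nu_{q,t}$ over these programs is at most $2^{c+1}I$. Let $t\to\infty$. The lower bound on $\mathbf d$ holds because $I$ is a $\bmu$-test.
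\end{proof}

\subsection{Information about a Description}
\begin{dff}
For $y\in\Sigma^N$, the information observable of a register is $\OI_y=(\bra y\otimes I)\,\mathfrak C\,(\ket y\otimes I)$. For a unit vector $\psi\in\Q_n$, it is $\OI_\psi=\sum_q\m^\psi(q)\nu_q$, summed over the same programs as $\mathfrak T$, where the oracle holds the binary expansions of the amplitudes of $\psi$. The \emph{measured information} $\ii$ is the logarithm of the outcome of measuring the observable.
\end{dff}
Thus $\I(\ket y:\rho)$ is exactly the logarithm of the mean of $2^{\ii}$ when $\OI_y$ is measured in the state $\rho$. The observable $\OI_\psi$ records how atypical a register appears to someone who knows $\psi$. By Theorem \ref{thm:neutral}, no register appears atypical without such knowledge.

\begin{lmm}\label{lmm:mean}
$\E\,\OI_y\lem I$ and $\int\OI_\psi\,d\Lambda\lem I$.
\end{lmm}
\begin{proof}
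On $\Q_N$ we have $2^{-N}I\lem\bmu$. So there is an absolute $c>0$ such that $c2^{-N}\Tr_{\Q_N}\nu$ is a $\bmu$-test whenever $\nu$ is a $\bmu\otimes\bmu$-test. A program for it is obtained by adding a fixed prefix to a program for $\nu$. Hence $\E\,\OI_y=2^{-N}\Tr_{\Q_N}\mathfrak C\lem\mathfrak T$.

The distribution of the oracle under $\Lambda$ is computable, so $q\mapsto\int\m^\psi(q)\,d\Lambda$ is a lower semicomputable semimeasure. Hence $\int\OI_\psi\,d\Lambda\lem\mathfrak T$. Theorem \ref{thm:neutral} completes both cases.
\end{proof}

\begin{prp}\label{prp:copy}
Let a register hold $\ket{\psi_y}$ for uniform $y\in\Sigma^{2^n}$, or $\ket\psi$ for $\psi$ distributed by $\Lambda$. For each $\gamma>0$, with probability at least $1-\gamma$ its measured information is at least $n-O_\gamma(1)$.
\end{prp}
\begin{proof}
Suppose $\OI\ge\lambda\ket\phi\bra\phi$, and let $Q$ project onto the eigenspaces of $\OI$ with eigenvalue at most $\lambda'$. Then $\lambda\|Q\phi\|^2\le\|Q\OI Q\|_\infty\le\lambda'$. So it suffices to obtain $\lambda=2^{n-O_\gamma(1)}$, for most inputs, with $\phi$ equal or very close to the state.

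By Markov's inequality, $\braket{y|\bmu|y}\le2^{c-N}$ and $\braket{\psi_y|\bmu|\psi_y}\le2^{c-n}$ except with probability $2^{1-c}$. In that case $2^{N+n-2c}\ket y\bra y\otimes\ket{\psi_y}\bra{\psi_y}$ is a product test, with weight $\gem c^{-2}2^{-N}$. This gives $\lambda\gem c^{-2}2^{n-2c}$.

Similarly, $\braket{\psi|\bmu|\psi}\le2^{c-n}$ except with probability $2^{-c}$. From the oracle and $c$, compute an elementary unit vector $\phi$ within $2^{-n-c}$ of $\psi$. Then $2^{n-c-1}\ket\phi\bra\phi$ is a $\bmu$-test with $\m^\psi$ weight $\gem c^{-2}$. In both cases, take $c$ large in terms of $\gamma$.
\end{proof}

\section{Strong Algorithmic No-Cloning Theorem}
By Proposition \ref{prp:copy}, $k$ copies suffice to give about $n$ bits to each of $k$ receivers. The following theorem bounds what one more receiver can get. It needs no computability assumption on the channel or the family.

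\begin{thm}\label{thm:main}
Let $m>k$ receivers hold either
\begin{enumerate}
\item the output of a channel applied to $\ket\psi^{\otimes k}$, for $\psi$ distributed by $\Lambda$, or
\item the state $\rho_y$ of a family of degree $k$, for uniform $y$.
\end{enumerate}
Let each receiver measure its information about $\psi$ or $y$, and let $\ii_{(k+1)}$ be the $(k+1)$st largest result. For all $r\ge0$,
\[\Pr\big[\ii_{(k+1)}>\log m+r\big]\le C^k2^{-r}(1+r/k)^k.\]
In particular, the expectation of $\ii_{(k+1)}$ is at most $\log m+O(k)$.
\end{thm}
\begin{proof}
Let $P_j$ project onto the eigenspaces of receiver $j$'s observable $\OI$ with eigenvalue greater than $m2^r$. Then $P_j\le\OI/(m2^r)$. By Lemma \ref{lmm:mean}, the norms of the means of the $P_j$ sum to at most $\varepsilon=c2^{-r}$, for an absolute $c\ge1$. If $\varepsilon>1$, the bound is trivial. Otherwise it follows from Theorem \ref{thm:haar} in the first case and Theorem \ref{thm:accept} in the second. For the expectation, integrate the tail using $(1+r/k)^k\le3^k2^{r/2}$.
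\end{proof}

We turn to individual strings, and measure information by the number of program bits saved. Fix a universal quantum computer that takes a classical program $q$, which need not be self-delimiting, and a quantum register. On the state $\rho$ it halts with output $x$ with probability $\Tr M_x^q\rho$, where $M_x^q\ge0$ and $\sum_xM_x^q\le I$. For elementary $\rho$ this probability is uniformly lower semicomputable. Define
\[\KC(y/\rho)=\min\Big\{\|q\|:\Tr M_y^q\rho>1-\frac1{k+2}\Big\},\]
where $\|q\|$ is the length of $q$. A family is \emph{elementary} if every $\rho_y$ is elementary.

\begin{thm}\label{thm:individual}
Let $(\rho_y)$ be an elementary family of degree $k$ for $k+1$ receivers. Relativized to this family, for every $y\in\Sigma^N$ and with $\delta=\max\{0,N-\KC(y)\}$,
\[\min_j\big(\KC(y)-\KC(y/\rho_{y,j})\big)\le k\log(1+\delta/k)+O(k).\]
\end{thm}
\begin{proof}
Let $\ell=\max_j\KC(y/\rho_{y,j})$, let $r=N-\ell$, and let $G=\KC(y)-\ell$ be the quantity to be bounded. Since $\KC(y)\lea N$, we may assume $r>0$.

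Let $A_\ell$ be the set of $x\in\Sigma^N$ with $\KC(x/\rho_{x,j})\le\ell$ for all $j$. It contains $y$ and can be enumerated given $\ell$. For $x\in A_\ell$, put $P_j(x)=M_x^q$, where $q$ is a shortest program for $x$ given $\rho_{x,j}$. For other $x$, put $P_j(x)=0$. Then
\[\E P_j\le2^{-N}\sum_{\|q\|\le\ell}\sum_xM_x^q\le2^{1-r}I.\]
For $x\in A_\ell$, the union bound shows that all receivers accept $\rho_x$ with probability at least $1/(k+2)$. Theorem \ref{thm:accept} with $\varepsilon=(k+1)2^{1-r}$ therefore gives
\[|A_\ell|\le2^\ell C^k(1+r/k)^k.\]
If $\varepsilon>1$, this follows instead from $|A_\ell|\le2^N$.

Write the position of $y$ in the enumeration of $A_\ell$ with exactly $\lceil\ell+k\log(4+r/k)\rceil+ck$ bits, for a suitable absolute integer $c$. As a function of $\ell\le N$, the expression inside the ceiling has derivative at least $1-1/(4\ln2)>1/2$. So the length of this description and one further bit determine $\ell$. Hence
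\begin{equation}\label{eq:gain}
G\le k\log(4+r/k)+O(k).
\end{equation}
Now $r\le\delta+G$ and $k\log(4+r/k)\le2k+r/2$. With \eqref{eq:gain}, these give $r\le2\delta+O(k)$. Substituting this into \eqref{eq:gain} proves the theorem.
\end{proof}

Three examples show that Theorem \ref{thm:individual} is sharp.

\emph{The number of receivers cannot be lowered to $k$.} Let $N=2^n$. Write $y=y'\oplus\tilde x$, where $y'$ vanishes at the $n$ unit vectors of $\Sigma^n$. A program containing the other $N-n$ bits of $y'$ can remove the phases of $y'$ from $\ket{\psi_y}$ and read $x$ with a Hadamard transform \citep{BV97}. So $\KC(y/\ket{\psi_y})\lea N-n$. For incompressible $y$, each of $k$ receivers holding one copy saves $n-O(1)$ bits.

\emph{The error $1/(k+2)$ cannot be replaced by a number above $1/(k+1)$.} Give the $k$ copies to a uniformly random set of $k$ of the $k+1$ receivers. Each of them then succeeds with the program above with probability at least $k/(k+1)$.

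\emph{The term $k\log(1+\delta/k)$ is attained.} Let $u\ge1$ and $k2^u\le N$. Consider strings made of $k$ Hadamard codewords of length $2^u$ followed by arbitrary bits, and let $y$ have maximal complexity among them. Then $\delta=k(2^u-u)+O(1)$. One query to each block reveals its codeword, and the results can be sent to any number of receivers. Each saves $ku-O(1)\ge k\log(1+\delta/k)-O(k)$ bits.

\section{Discussion}
For uniformly random states, and for states made by queries to a random string, $k$ copies or queries can inform $k$ receivers, while the least informed of $k+1$ receivers gets $O(k)$ bits. Some hypothesis on the source is needed, since basis states can be copied freely. Is there a quantity, defined for every computable ensemble of pure states, that gives the number of receivers that can be well informed, and that reduces to $k$ in the cases treated here?

The bounds on acceptance probabilities are sharp only up to $2^{O(k)}$, and the constant produced by Lemma \ref{lmm:cross} is large. We do not know the best value of $c_0$ in Theorem \ref{thm:monogamy}, or the best coefficient of $k$ in Theorem \ref{thm:individual} for incompressible strings. We also leave open whether Theorem \ref{thm:accept} holds for $k$ queries to a uniformly random unitary and its inverse, in every dimension.

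\end{document}
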